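# Wait-Free Nested Locks Against a Strong Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a randomized algorithm for wait-free locks in which a critical section may acquire locks as it runs, in any order, choosing them from the data it has read. The algorithm uses reads, writes and CAS. Its guarantees hold against a strong adaptive adversary, which sees each random bit as soon as it is drawn. We assume that critical sections are deterministic, reach shared data only through their locks, and keep those locks until they end. Memory is not reclaimed.

Suppose that at most $\kappa$ attempts contend on a lock at once, and that a critical section takes at most $L$ locks and $T$ steps. Then an attempt takes $O(\kappa LT)+\tilde O(\kappa^4L^4)$ steps in the worst case. Whatever happened before it started, it succeeds with probability $\tilde\Omega(1/(\kappa L))$. The algorithm does not know $\kappa$, $L$ or $T$, and it uses no delays. For constant $\kappa$ and $L$, retrying until success costs $O(T)$ expected steps, independently of the number of processes. This answers three questions of Ben-David and Blelloch, on adaptive schedulers, on nesting, and on adapting to the actual contention.

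## 1 Introduction

Fine-grained locks let a programmer write sequential code while operations on unrelated data run in parallel. Their weakness is that a process that stalls while holding a lock stops everyone who needs that lock. A *wait-free* lock removes this weakness by letting others finish the stalled process's work. The question is then how much of other processes' work one may have to do.

The dining philosophers make this question concrete. Each philosopher shares a chopstick with each of two neighbors, and a neighbor may finish a meal on their behalf. Ideally, the cost of a meal would not depend on the size of the table. Ben-David and Blelloch [9] achieved $O(1)$ expected steps. More generally, suppose an attempt names at most $L$ locks, each with point contention at most $\kappa$, and a critical section of at most $T$ steps. In their algorithm it takes $O(\kappa^2L^2T)$ steps and succeeds with probability at least $1/(\kappa L)$.

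That result has three restrictions, and its authors ask whether each can be removed.

1. The scheduler is oblivious: it fixes the order of steps before any coin is flipped.
2. All locks are named in advance. This excludes locking a node, reading a pointer in it, and then locking the node it points to.
3. Attempts are padded with delays, so their cost follows the assumed bounds and not the actual contention.

We remove all three with one algorithm. Write $\lg x=\lceil\log_2(x+1)\rceil$.

**Theorem 1.1 (Informal).** *Consider deterministic critical sections that acquire locks as they run, access shared data only through those locks, and keep the locks until they end. Let $\kappa$ bound the point contention of a lock, and let $L$ and $T$ bound the locks and steps of a critical section. There is a lock algorithm, using reads, writes, CAS and unbounded memory, that is not given $\kappa$, $L$ or $T$ and has the following properties against a strong adaptive adversary.*

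- ***Step Bound.*** *An attempt takes $O(\kappa LT+\kappa^4L^4\lg^6(\kappa L))$ steps.*
- ***Fairness Bound.*** *Conditioned on any history before it starts, an attempt that is allowed to finish succeeds with probability $\Omega\big(1/(\kappa L\lg^2(\kappa L))\big)$.*

Retrying gives $\tilde O(\kappa^2L^2T+\kappa^5L^5)$ expected steps, where $\tilde O$ hides powers of $\lg(\kappa L)$. In particular, a philosopher eats after $O(1)$ expected steps under a scheduler that sees everything. As far as we know, no bound independent of the number of processes was known against this adversary, even for the philosophers.

The step bound is local. It holds for the values that $\kappa$, $L$ and $T$ actually take within three conflicts of the attempt. The fairness bound has a local form as well (Theorem 6.9).

With one lock per word, the theorem becomes a universal construction. Any deterministic sequential data structure whose operations touch at most $L$ words in $T$ steps gets a strongly linearizable, randomized wait-free implementation with these costs.

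We give two further results. First, the algorithm supports the original interface of [9], in which the lock set is fixed but the critical section may perform arbitrary reads, writes and CAS operations. There $T$ is replaced by $LT$. Second, when $\kappa$ and $L$ are known and the adversary is the weaker one of [9], nesting is free: an attempt takes $O(\kappa^2L^2T)$ steps and succeeds with probability at least $1/(4\kappa L)$. The larger additive term in Theorem 1.1 is the price we pay for the strong adversary and for not knowing the bounds.

## 2 Assumptions and Approach

**Adversarial assumptions.** A single adversary decides who moves next, when attempts start, and what code they run. It sees the whole past, including a random bit that a process has drawn but not yet written. It can also *resample*: it can run attempts on a lock again and again, at constant point contention, until one has the random bits it wants.

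**Why priorities are not enough.** Suppose conflicts are won by the higher random priority. The adversary lets $p$ draw a priority and stops it before the write. It then resamples a neighbor until that neighbor draws a higher one, and lets the two meet.

Nesting causes trouble even if drawing and writing are atomic. When $p$ reaches a new lock, the adversary may have placed an attempt of higher priority there. If $p$ helps that attempt, it reaches another lock, where the same thing happens. Bounded contention does not limit the length of this chain.

**Our approach.** We use three ideas.

*Draw last.* An attempt first runs its critical section on private copies, announcing itself on each lock as it goes. It is then *sealed*, and only now enters a lottery that it is unlikely to win. Finishing a sealed attempt never requires finishing another one. So an attempt that arrives at a lock can afford to finish all the sealed attempts it finds there. This disposes of every lottery the adversary has had a chance to inspect.

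*Help on the way out.* Win or lose, an attempt may not return until it has finished all attempts announced on its locks. Hence every attempt that is sealed on a lock where $A$ is announced stays live until $A$ is decided. Resampling is now impossible: at most $\kappa L$ lotteries can ever threaten $A$. Moreover, helpers do not inherit this duty, so helping has depth two.

*Draw together.* Any helper must be able to finish a lottery. If each drew a value and the first write counted, the adversary would choose among the draws. We therefore use a shared coin based on voting, whose probability of heads the adversary can change by only a constant factor.

Finally, we avoid knowing $\kappa$ and $L$ by ranking the threats to each attempt. The $r$-th threat must use a lottery with winning probability $O(1/(r\lg^2 r))$, and these probabilities have a small sum.

## 3 Related Work

**Randomization in Locks.** Randomized dining philosophers go back to Lehmann and Rabin [18], in a setting without helping. The closest work to ours is [9]. We take from it the problem, the active set, the idempotence simulation, and the idea of first finishing competitors whose random choices are already exposed. Aeini, Bencivenga, Giakkoupis and Woelfel [1] have since given other randomized wait-free locks with contention-dependent bounds, which to our knowledge do not cover nesting. Che [11] gives a deterministic single lock with $O(\kappa T)$ steps, using fetch-and-increment and an atomic minimum update. It supports neither multiple locks nor nesting.

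**Lock-Free Locks and Transactions.** The locks of Turek, Shasha and Prakash [19], Barnes [8], and Ben-David, Blelloch and Wei [10] use recursive helping. They allow lock sets to be discovered during execution, but they are only lock-free. Our speculative execution is a form of optimistic concurrency [17]. Our claim records are the locators of Herlihy, Luchangco, Moir and Scherer [15], and we validate reads to obtain the consistent views required by opacity [14].

**Efficient Wait-Freedom.** Afek, Dauber and Touitou [2] obtain contention-adaptive bounds for a single object. For fixed sets of locations, the deterministic constructions of Attiya and Dagan [7] and Afek et al. [3] confine interference to distance $O(\log^* n)$, where $n$ is the number of processes. Attiya and Dagan also exhibit a problem that takes $O(1)$ steps with two-location operations but $\Omega(\log\log^* n)$ steps deterministically with single-location LL/SC.

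Ellen et al. [12] show that a universal construction cannot be both wait-free and disjoint-access parallel if operations touch unboundedly many items. For bounded operations they give a construction whose progress bound depends on $n$. There, a finished operation helps those it forced to restart, and our exit rule is a relative of that one.

**Shared Coins.** Voting coins for a strong adversary go back to Aspnes and Herlihy [5]. Votes of increasing weight are due to Aspnes and Waarts [6] and were refined in [4]. We aggregate votes by double refresh in a tree [2, 16]. Our variant has a prescribed small probability of heads, needs no bound on the number of voters, and comes with potentials that let us analyze many interleaved coins together.

## 4 Model and Preliminaries

Finitely many asynchronous processes communicate by reads, writes and CAS. We count both shared and local steps. A word holds a pointer or a number, and the numbers we compute have $O(\lg(\kappa L))$ bits. Memory is not reclaimed, so a new record has an address that was never used before. A *strong adversary* chooses each next process, and the code of each new attempt, as a function of the entire past.

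We use two small procedures on write-once cells, which are initially null.

```
agree(x, v):   CAS(x, null, v); return x
enlist(a, v):  for r = 1, 2, ...: if agree(a[r], v) == v: return r
```

Thus `enlist` gives each value one *rank*, and distinct values get distinct ranks. It takes time proportional to the rank. All unbounded arrays in our code are visited in index order, so they can be linked lists extended by CAS.

Let $g(r)=r\lg^2r$. This function is increasing, and grouping terms by $\lg r$ gives
$$\sum_{r\ge1}1/g(r)\le\sum_{k\ge1}1/k^2<2. \tag{1}$$

### 4.1 Nested Locks

Each lock guards one word, which may point to an immutable record. A *critical section* is deterministic code that calls `acquire` on one or more distinct locks. Each call returns a private copy of the guarded word, which the code may change. The code touches no other shared data.

A process, called the *owner*, submits a critical section in an *attempt*, which returns success or failure. A process owns at most one unfinished attempt at a time.

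**Definition 4.1 (Atomicity).** An attempt may *take effect* at one step between its invocation and response, and it returns success exactly if it has done so. At that step its locks hold the values its critical section read, and these are replaced by its final copies. No other step changes a guarded word. In every attempt, even one that fails, the values given to the critical section were all held at a common time.

The last condition means that $L$ and $T$ need only bound the code's behavior on consistent states.

An attempt is *live on* $\ell$ from the time it requests $\ell$ until it returns. Two attempts are *adjacent* if they are live on the same lock at the same time. Distances between attempts refer to this graph.

**Definition 4.2.** In a given execution, an attempt $A$ is *$(\kappa,L,T)$-bounded* if every attempt $X$ within distance 3 of $A$ satisfies the following. It requests at most $L$ locks, its critical section runs for at most $T$ steps, and whenever $X$ is live on a lock, at most $\kappa$ attempts are live on that lock.

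We write $\Delta=\kappa L$.

### 4.2 Idempotence and Active Sets

We use two deterministic results from [9] (its Theorem 4.2 and Section 5.1). Both hold for every schedule. A *thunk* is a procedure without arguments, which many processes may run.

**Theorem 4.3 ([9]).** *A thunk that uses reads, writes and CAS can be simulated, with constant overhead per operation, so that it is idempotent. That is, any interleaving of its runs is equivalent to a single run that ends when the first of those runs finishes.*

**Theorem 4.4 ([9]).** *There is a linearizable active set with operations* `insert`, `remove` *and* `getSet`. *The last returns a pointer to an immutable list of the members in $O(1)$ steps. Inserting an item and removing it take $O(k)$ steps each, if during the item's stay at most $k$ items at a time are present, being inserted or being removed.*

We perform all active set operations through the simulation. Each insertion is a thunk with its own fresh memory, so anyone can finish it.

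## 5 A Shared Coin Algorithm

A *coin* has an integer parameter $b\ge3$ and one operation, `toss`. It is *open* until some step *closes* it with outcome heads or tails. Its probability of heads is $\Theta(e^{-b})$. We need this in the following form, which remains useful when many coins are interleaved. A *flip* is a step that draws a random bit.

**Theorem 5.1.** *Algorithm 1 has the following properties.*

1. *A toss returns only after the coin closes, and it returns the outcome.*
2. *If at most $h$ tosses find the coin open at their first step, every toss takes $O(b^2h\lg^4(bh))$ steps.*
3. *There are functions $U\ge0$ and $Z\in[0,1]$ of the history that change only at flips of this coin made while it is open, such that:*
   - *$U$ starts at $e^{1-b}$, does not increase in expectation at any flip, and is at least $1$ if the coin has closed with heads;*
   - *$Z$ starts at $e^{-b-3}$ or more, does not decrease in expectation at any flip, and is $0$ if the coin has closed with tails.*

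### 5.1 The Voting Algorithm

Let $\beta=8b$. A *vote* of weight $w$ is the pair $(\sigma w-w^2/2,\;w^2)$, where $\sigma$ is a uniformly random sign.

Votes are summed in an infinite binary tree in which leaf $j$ has depth $O(\lg j)$. For example, hang a complete tree with $2^{k-1}$ leaves from the $k$-th node of an infinite path. Nodes are created by CAS on first use. Each node points to an immutable pair, initially $(0,0)$.

A root value $(S,V)$ is *closed* if $S\ge b$ or $V\ge\beta$. Its outcome is heads if $S\ge b$, and tails otherwise. The coin closes when a closed value is installed at the root, and that value is never replaced.

```
toss():
  if the root is closed: return its outcome
  j = enlist(voters, own process id)
  m = least power of two that is at least 32·β²·g(j)
  w = 1/m
  loop:
    repeat m times:                        // one batch
      σ = random sign                      // a flip
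      add (σw − w²/2, w²) to leaf j
      propagate(j)
      if the root is closed: return its outcome
    w = 2w

propagate(j):
  for each proper ancestor v of leaf j, from the bottom up:
    repeat twice:
      old = v
      if v is not the root or old is open:
        CAS(v, old, new pair(left(v) + right(v)))
```
**Algorithm 1: Shared Coin**

Write $m_j$ for the batch size of voter $j$. Each node's value is the sum of a set of votes, which we say it *covers*.

**Lemma 5.2.** *The set covered by a node only grows. While the coin is open, the root covers every flipped vote except possibly the latest vote of each voter.*

*Proof.* A successful CAS on $v$ is based on reads of the children made after the previous successful CAS on $v$. So the first claim follows by induction.

Suppose a child of $v$ covers a voter's votes when the voter reaches $v$, and that the voter does not see a closed root. If one of its two CAS steps succeeds, then $v$ covers those votes. Otherwise, the record it read in the second round was installed after its first read. The process that replaced that record read the children later still, so again $v$ covers the votes. A voter flips again only after propagating and then seeing an open root, which gives the second claim. ∎

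### 5.2 Bounding the Adversary's Influence

Let $S^*$ and $V^*$ be the two coordinates of the sum of all votes flipped so far while the coin was open. Let $F^*$ be the sum of the fourth powers of their weights.

**Lemma 5.3.** *At all times $S^*\le b+1$ and $F^*\le2$. If the coin has closed with heads, then $S^*\ge b-1$. If it has closed with tails, then $V^*\ge\beta$.*

*Proof.* Consider a time when the coin is open, with root value $(S,V)$. Let $u_j$ be the weight of voter $j$'s latest vote. By (1), $\sum_j1/m_j\le1/(16\beta^2)$. This bounds the sum of $u_j$ over voters in their first batch.

Every other voter $j$ has a full batch of weight $u_j/2$ covered by the root. Summing over these voters gives $\sum m_ju_j^2/4\le V<\beta$. By Cauchy–Schwarz, over the same voters,
$$\sum u_j\le\Big(\sum m_ju_j^2\Big)^{1/2}\Big(\sum1/m_j\Big)^{1/2}\le\frac1{2\sqrt\beta}.$$
Hence, over all voters, $\sum_j u_j\le1/\sqrt\beta$.

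It follows that any set of latest votes contributes at most $1$ in absolute value to the first coordinate, and at most $1/\beta$ to the second. So $S^*\le b+1$ and $V^*\le\beta+1/\beta$. Every vote was at some time a latest vote, so all weights are at most $1/\sqrt\beta$. Thus $F^*\le V^*/\beta\le2$.

The closing step does not change $S^*$, $V^*$ or $F^*$. The value it installs omits only latest votes, which gives the last two claims. ∎

*Proof of Theorem 5.1.* Property 1 is clear from the code.

For property 2, a voter's rank satisfies $j\le h$. The voter starts a later batch of weight $w$ only after seeing an open root that covers its previous batch. Then $m_jw^2/4<\beta$, so $w<1$. It therefore casts $O(m_j\lg m_j)$ votes, each costing $O(\lg j)$ steps. Since $m_j=O(b^2h\lg^2h)$, the bound follows.

For property 3, integrating $x-x^3/3\le\tanh x\le x$ gives
$$e^{w^2/2-w^4/12}\le\cosh w\le e^{w^2/2}.$$
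Define
$$U=e^{S^*-b+1},\qquad M=e^{S^*+F^*/12},\qquad N=e^{S^*/2+V^*/8}.$$
A flip of weight $w$ multiplies these by factors whose respective means are
$$e^{-w^2/2}\cosh w\le1,\qquad e^{-w^2/2+w^4/12}\cosh w\ge1,\qquad e^{-w^2/8}\cosh(w/2)\le1.$$
Together with Lemma 5.3, this proves the claims about $U$. Now let
$$Z=e^{-b-2}\max(0,\;M-N/2).$$
By convexity, $Z$ does not decrease in expectation. It starts at $e^{-b-2}/2\ge e^{-b-3}$. It is at most $1$ because $M\le e^{b+7/6}$. After tails,
$$N/M\ge e^{-(b+1)/2+\beta/8-1/6}=e^{b/2-2/3}>2,$$
so $Z=0$. ∎

## 6 The Lock Algorithm

Algorithm 2 gives the code. Each attempt has a *descriptor*, which we identify with the attempt. It holds the code, a status, and the write-once fields `request[]`, `version[]`, `result`, `coin` and `rivals[]`. The status starts as `active` and changes once, to `won` or `lost`. The attempt is then *decided*. It *requests* its $i$-th lock when `request[i]` is set, and it is *sealed* when `result` is set.

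A *version* is an immutable record that holds a value. A lock has an active set and a pointer to an immutable *claim* `(by, old, new)`, consisting of a descriptor and two versions. The lock's version is `new` if `by` has won, and `old` otherwise. The guarded word is the value in that version. Initially `by` is a dummy that has won, and `new` holds the initial value.

For $K\ge1$, let $b(K)$ be an integer between $\ln(4g(K))+1$ and $\ln(4g(K))+3$, chosen by any fixed efficient rule. Note that $b(K)\ge3$.

```
 1 attempt(code):
 2   A = new Descriptor(code)
 3   drive(A)
 4   for each lock ℓ of A:                            // help on the way out
 5     for each B in ℓ.set.getSet(): drive(B)
 6   for each lock ℓ of A: ℓ.set.remove(A)
 7   return A's output if A.status == won, else failure

 8 drive(B):
 9   start a private copy of B.code
10   for i = 1, 2, ...:
11     run the copy until it calls acquire(ℓ_i); if it ends first, go to 20
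12     run agree(B.request[i], new thunk{ ℓ_i.set.insert(B) })
13     for each C in neighbors(B, ℓ_i):
14       if C.result != null: settle(C)
15     Y = current(ℓ_i)
16     if current(ℓ_k) != Y_k for some k < i: Y = stale
17     Y_i = agree(B.version[i], Y)
18     if Y_i == stale: { CAS(B.status, active, lost); return }
19     let acquire return the value in Y_i
20   agree(B.result, the output and all triples (ℓ_i, Y_i, Y'_i)),
         where Y'_i is a new version with the final value for ℓ_i
21   settle(B)

22 settle(C):
23   K = 1
24   for each lock ℓ of C:
25     for each D != C in neighbors(C, ℓ):
26       if D.status == active: K = max(K, enlist(D.rivals, C))
27   coin = agree(C.coin, new Coin(b(K)))
28   if coin.toss() == heads and claim(C,ℓ,Y,Y') for all (ℓ,Y,Y') in C.result:
29     CAS(C.status, active, won)
30   else: CAS(C.status, active, lost)

31 claim(C, ℓ, Y, Y'):
32   repeat twice:
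33     c = ℓ.claim
34     if c.by.status != active and versionOf(c) == Y and C.status == active:
35       CAS(ℓ.claim, c, new Claim(C, Y, Y'))
36   return ℓ.claim.by == C

37 neighbors(X, ℓ):
38   list = ℓ.set.getSet()
39   return list if X.status == active, else the empty list

40 versionOf(c): return c.new if c.by.status == won, else c.old
41 current(ℓ):   return versionOf(ℓ.claim)
```
**Algorithm 2: Lock Algorithm.** Conditions are evaluated from left to right.

**The helping functions.** A process running `drive(B)` is a *driver* of $B$. It replays $B$'s critical section, and extends the shared log if it is the first to get that far. The function `settle` takes a sealed attempt, tosses its coin, and on heads tries to commit it. It never calls `drive` or `settle`. We say that an attempt *has heads* once its coin has closed with heads.

The following facts come directly from the code, the determinism of critical sections, and Theorem 4.3.

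**Observation 6.1.**

- (a) *All drivers of $B$ see the same locks and versions. Either they all stop at the same* `stale` *entry, or $B$ is sealed. $B$ stays active until that entry is written or it is sealed.*
- (b) *$B$ is decided by the time any call to* `drive(B)` *or* `settle(B)` *returns. A sealed attempt stays active until its coin closes. It can install claims, or win, only if it has heads.*
- (c) *The owner finishes all of $B$'s insertions on line 3. Once an insertion finishes, $B$ stays in that active set until after it is decided. Every member of $\ell$'s active set is live on $\ell$.*

The next lemma is the purpose of the exit rule on lines 4–5.

**Lemma 6.2.** *Suppose* `neighbors(X,ℓ)` *returns a list containing $D$. Then $X$ and all listed attempts are live on $\ell$ at a common time during the call, and $X$ does not return before $D$ is decided.*

*Proof.* The attempt $X$ requested $\ell$ before the call and is still active after the `getSet`. This gives the first claim. The owner of $X$ reaches line 5 only after $X$ is decided, and hence after this `getSet`. Its own `getSet` on $\ell$ may contain $D$, in which case it drives $D$. Otherwise $D$ has been removed. In both cases $D$ is decided before $X$ returns. ∎

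**Lemma 6.3.** *Let $A$ be $(\kappa,L,T)$-bounded.*

1. *If $D$ is within distance 3 of $A$, then $D$.*`rivals` *never has more than $\Delta$ entries.*
2. *If $C$ is within distance 2 of $A$, then at most $\Delta^2$ tosses find $C$'s coin open at their first step.*

*Proof.* Fix a finite prefix of the execution.

For (1), let $s$ be the last time in the prefix at which $D$ is active. Each entry $C$ was added by a process that obtained $D$ from `neighbors(C,ℓ)` and then saw $D$ active. By Lemma 6.2, $C$ is live on $\ell$ at time $s$. So is $D$. There are at most $L$ such locks, with at most $\kappa$ live attempts on each.

For (2), let $s$ be the last time in the prefix at which the coin is open. All the tosses in question are in progress at $s$, so they belong to different processes. Also, $C$ is active at $s$.

Each of these processes owns an unfinished attempt $E$ and is inside some call `drive(D)`. Either $D=C$, or the process obtained $C$ from `neighbors(D,ℓ)`. By Lemma 6.2, in both cases $D$ is live on a lock of $C$ at time $s$. This leaves at most $\Delta$ choices for $D$, all within distance 3 of $A$.

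Next, either $E=D$, or the owner of $E$ found $D$ on line 5. In both cases $E$ is live on a lock of $D$ at time $s$. This leaves at most $\Delta$ choices of $E$ for each $D$. ∎

**Theorem 6.4.** *In every execution, the owner of a $(\kappa,L,T)$-bounded attempt takes $O(\kappa LT+\kappa^4L^4\lg^6(\kappa L))$ steps in it.*

*Proof.* The owner of $A$ makes at most $\Delta+1$ calls to `drive`, each on an attempt within distance 1 of $A$. By Lemma 6.2, each of them makes at most $\Delta+1$ calls to `settle`, on attempts within distance 2.

A call to `settle` runs `enlist` at most $\Delta$ times, on attempts within distance 3. By Lemma 6.3(1), this costs $O(\Delta^2)$ steps. The same lemma shows that the installed coin has $K\le\Delta$, so $b=O(\lg\Delta)$. By Lemma 6.3(2) and Theorem 5.1, the toss costs $O(\Delta^2\lg^6\Delta)$ steps. The claims cost $O(L)$ steps.

Apart from `settle`, a call to `drive` costs $O(T)$ for the code, $O(\kappa L)$ for the active sets, and $O(L^2)$ for line 16. The removals on line 6 cost $O(\kappa L)$. Summing gives the bound. ∎

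### 6.1 Safety and Fairness

**Lemma 6.5.** *The version of a lock changes only when an attempt $C$ that requested it wins. For every $(\ell,Y,Y')$ in $C$.*`result`*, that step changes the version of $\ell$ from $Y$ to $Y'$. A call to* `current(ℓ)` *returns a version that $\ell$ had during the call.*

*Proof.* By line 34, a claim is replaced only after its claimant is decided. The process whose CAS makes $C$ win has seen a claim by $C$ on every lock of $C$. All those claims are therefore still in place at that CAS, and the versions change as stated.

It remains to check that line 35 never changes a version. Suppose it replaces $c$ by a claim of $C$. Claim records are never reinstalled, so $c$ was in place from line 33 until this CAS. The claimant of $c$ is decided, and its version is $Y$. Line 34 then saw $C$ active, so $c$ is not a claim of $C$. Hence $C$ cannot have won while $c$ was in place, and the new claim also has version $Y$.

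Finally, consider `current`. If it returns `c.old`, that was the version when $c$ was read. If it returns `c.new`, the claimant won either before that read, or after it while $c$ was still in place. In each case the returned version was held during the call. ∎

**Theorem 6.6.** *Algorithm 2 satisfies Definition 4.1. An attempt takes effect at the CAS that makes it win.*

*Proof.* All but the last condition follow from Lemma 6.5 and Observation 6.1. For the last, consider the driver whose proposal $Y_i\ne$ `stale` was logged on line 17. Let $t$ be a time during its line 15 at which $Y_i$ was current. Each earlier $Y_k$ was current at some time before $t$. By line 16, it was also current at some time after $t$. Versions never recur, so $Y_1,\dots,Y_i$ were all current at $t$. ∎

We turn to fairness. We say that $A$ has *cleared* $\ell$ once some driver of $A$ has finished lines 12–14 for $\ell$.

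We say that $C$ is *charged to $A$ with rank $r$* if the call to `settle` that installed $C$'s coin obtained rank $r$ from `enlist(A.rivals, C)`. Whether this holds is known when the coin is installed, before any of its flips. Different attempts charged to $A$ have different ranks, and $A$ is not charged to itself. Since $K\ge r$, the parameter $b$ of $C$'s coin satisfies
$$e^{1-b}\le\delta_r,\qquad\text{where }\delta_r=\frac1{4g(r)}. \tag{2}$$

**Lemma 6.7.** *Suppose that at time $t$, attempt $A$ is active and has cleared $\ell$. Suppose $C\ne A$ is also active, has requested $\ell$, and has a coin. Then $C$ is charged to $A$.*

*Proof.* Consider the call `neighbors(A,ℓ)` made by a driver that cleared $\ell$ by time $t$. It saw $A$ active. If $C$ had been sealed before this call began, then $C$ would have been in the list. The driver would then have settled $C$ by time $t$, contradicting the assumption that $C$ is active.

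So $C$ was sealed after the call began, and hence after $A$'s insertion into $\ell$ finished. The process that installed $C$'s coin ran lines 24–26 after the sealing and before $t$. Throughout that period both attempts were active and $A$ was in $\ell$'s active set. It therefore enlisted $C$ in $A$.`rivals`. ∎

**Lemma 6.8.** *When $A$ loses, either its own coin has closed with tails, or some attempt charged to $A$ has heads.*

*Proof.* Suppose $A$ loses at step $t$ and neither alternative holds. Consider a lock $\ell$ for which $A$ has logged a version $Y\ne$ `stale`. Let $I_\ell$ be the period that starts when the driver who supplied $Y$ finished line 14 for $\ell$, and ends just before $t$. Lemma 6.7 gives:

> (∗) At no time in $I_\ell$ is there an attempt other than $A$ that has requested $\ell$, is active, and has heads.

An attempt is active and has heads just before it wins. So by Lemma 6.5, the version of $\ell$ is $Y$ throughout $I_\ell$.

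It follows that no driver logs `stale` for $A$. Thus $A$ is sealed, and it has heads. The process that takes step $t$ must then have received false from some call `claim(A,ℓ,Y,Y')`, which lies within $I_\ell$.

If $\ell$ had carried a claim of $A$ at any time during this call, that claim would have stayed, and the call would have returned true. So both claims read on line 33 belong to others. A claimant other than the dummy has heads, so by (∗) both claimants were already decided when their claims were read. Both claims have version $Y$. Hence the call executed line 35 twice, and both CAS steps failed.

The claim read in the second round was therefore installed after the first read. Some process read that claim, then saw an attempt $C$ active on line 34, and then replaced the claim on behalf of $C$. All of this happened during the call. Here $C\ne A$, and $C$ has heads. This contradicts (∗). ∎

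The adversary can interleave the coins in Lemma 6.8, and it can start new ones after seeing how others are going. The outcomes are therefore not independent. We handle this by multiplying their potentials.

**Theorem 6.9.** *Fix $\kappa$, $L$ and $T$, and let $\rho=1/(3300\,g(\kappa L))$. For every strong adversary, conditioned on any history up to the invocation of $A$,*
$$\Pr[\,A\text{ loses and is }(\kappa,L,T)\text{-bounded}\,]\le1-\rho.$$
*In particular, if the adversary always respects these bounds and lets the owner finish, then $A$ succeeds with probability at least $\rho$.*

*Proof.* We may assume that the adversary is deterministic. We define three processes, starting at the invocation of $A$.

For each $r\ge1$, let $R_r=\delta_r$ until a coin is installed for an attempt charged to $A$ with rank $r$. From then on, let $R_r$ be the potential $U$ of that coin. By (2), the installation does not increase $R_r$. Put
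$$G=\max\Big(0,\;1-\sum_rR_r\Big).$$
By Theorem 5.1 and convexity, $G$ is a submartingale with values in $[0,1]$. By (1), it starts at $1/2$ or more. Once an attempt charged to $A$ has heads, $G=0$ forever.

Let $z=e^{-6}/(4g(\Delta))$. Let $H=z$ until $A$'s coin is installed, and from then on let $H$ be the potential $Z$ of that coin. If the coin is installed with $K\le\Delta$, then its initial $Z$ is at least $z$. Once the coin closes with tails, $H=0$ forever.

Finally, let $\Phi=GH$, with one exception. If $A$'s coin is installed with $K>\Delta$, we set $\Phi=1$ from that step on.

We claim that $\Phi$ is a submartingale with values in $[0,1]$. Given the past, the next step is determined, apart from the sign drawn if it is a flip. A step that is not a flip cannot decrease $\Phi$. A flip belongs to a single coin, and $A$ is not charged to itself. So a flip changes at most one of $G$ and $H$, and that factor does not decrease in expectation. This proves the claim. Hence $\mathbb E[\Phi_t]\ge z/2\ge\rho$ for every $t$.

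If $A$ is $(\kappa,L,T)$-bounded, the exception does not occur, by Lemma 6.3. If $A$ has also lost by time $t$, then $\Phi_t=0$ by Lemma 6.8. Since $\Phi_t\le1$, the probability that both happen is at most $1-\rho$. Letting $t\to\infty$ completes the proof. ∎

Theorems 6.4, 6.6 and 6.9 give Theorem 1.1.

**Corollary 6.10.** *Suppose all attempts are $(\kappa,L,T)$-bounded. Against a strong adversary, a process that retries until it succeeds takes*
$$O\big(\kappa^2L^2T\lg^2(\kappa L)+\kappa^5L^5\lg^8(\kappa L)\big)$$
*expected steps. It needs more than $k$ attempts with probability at most $e^{-\rho k}$.*

*Proof.* Theorem 6.9 holds conditioned on the earlier attempts, so the first $k$ all fail with probability at most $(1-\rho)^k$. Now apply Theorem 6.4. ∎

For the universal construction, give each word of a sequential data structure a lock, and acquire that lock on first access. Operations are linearized in the order of their winning CAS steps. Extending an execution only extends this order, so the implementation is strongly linearizable [13].

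### 6.2 Fixed Lock Sets with Arbitrary Thunks

In [9], a tryLock is given a set of locks and a thunk that may read, write and CAS any application memory. A thunk's *interval* runs from the first step of any of its runs to the end of the first run that finishes. Safety requires three things: the thunk of a successful attempt completes, the thunk of a failed attempt never runs, and thunks that share a lock have disjoint intervals.

**Theorem 6.11.** *Suppose every lock has point contention at most $\kappa$, lock sets have size at most $L$, and thunks take at most $T$ steps. Without knowing these bounds, tryLock can be implemented safely in $O(\kappa L^2T+\kappa^4L^4\lg^6(\kappa L))$ steps per attempt, with the success probability of Theorem 6.9 against a strong adversary.*

*Proof.* Make each thunk idempotent. Let each lock guard a pointer to a thunk, initially an empty one. For each lock in its set, the critical section acquires the lock, runs the thunk it finds there, and overwrites its private copy with a pointer to its own thunk. After a successful attempt, the owner runs its own thunk before returning.

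Running thunks affects neither the lock algorithm's memory nor the control flow of the critical section. So our analysis applies, with $T$ replaced by $O(LT)$.

A thunk is run only by its successful owner, or by a process that found it in a lock's version. So it never runs before its attempt wins, and it completes before a successful attempt returns. If $C$ is the next winner after $B$ on some lock, then the driver that sealed $C$ had already finished a run of $B$'s thunk. Thus $B$'s interval ends before $C$'s begins. By transitivity, all intervals on that lock are disjoint. ∎

### 6.3 Handling Known Bounds

Known bounds remove the logarithmic loss in fairness. They also allow a much cheaper coin if the adversary is *weak*, meaning that a random draw and the next memory operation of the same process form one step. This covers the adversaries of [9], whose choices cannot depend on a random value before it is used in a memory operation.

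**Theorem 6.12.** *Suppose all attempts are $(\kappa,L,T)$-bounded, and the algorithm knows $\kappa$ and $L$. Then nested locks can be implemented with either of the following guarantees for each attempt that is allowed to finish, conditioned on the history before it.*

1. *Against a strong adversary: the step bound of Theorem 6.4, and success probability $\Omega(1/(\kappa L))$.*
2. *Against a weak adversary: $O(\kappa LT+\kappa^2L^3)\subseteq O(\kappa^2L^2T)$ steps, and success probability at least $1/(4\kappa L)$.*

*Proof.* Delete lines 23–26 and give all attempts the same kind of coin. Safety and Lemma 6.3(2) are unaffected.

Now call $C\ne A$ *charged* to $A$ if, at the step that seals $C$, attempt $A$ is active and has finished an insertion into a lock of $C$. Rank these attempts in order of sealing. The proof of Lemma 6.7 shows that $C$ is charged in this sense, so Lemma 6.8 still holds.

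The owner of a charged attempt reaches line 5 after the sealing. As in Lemma 6.2, it therefore does not return before $A$ is decided. So whenever an attempt is charged to $A$, all earlier ones are still live on locks of $A$. Hence at most $\Delta$ attempts are ever charged. In the proof of Theorem 6.9 we can now take $\delta_r=1/(2\Delta)$ for $r\le\Delta$, take $\delta_r=0$ otherwise, and drop the exception.

For (1), use Algorithm 1 with an integer $b$ between $\ln(2\Delta)+2$ and $\ln(2\Delta)+4$. Then $U$ starts at $1/(2\Delta)$ or less, and we can take $z=e^{-7}/(2\Delta)$.

For (2), let the coin be one write-once cell. A toss draws heads with probability $1/(2\Delta)$, and otherwise tails, and calls `agree` with the result. Let $U=Z=1/(2\Delta)$ while the cell is null, and afterwards let both be the indicator of heads. Against a weak adversary these are martingales, so we can take $z=1/(2\Delta)$. The success probability is at least $z/2$. A call to `settle` now costs $O(L)$, and a call to `drive` costs $O(T+\kappa L^2)$. Multiplying by $\Delta+1$ and using $L\le T$ gives the step bound. ∎

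## 7 Discussion

Wait-free locks with purely local bounds need neither an oblivious scheduler nor advance knowledge of the lock set. Helping on exit limits how many lotteries can threaten an attempt, and drawing last lets a newcomer finish any lottery it encounters without recursion.

We do not claim that the polynomial in Theorem 1.1 is optimal. Its $\Delta^4$ term arises because an attempt may settle about $\Delta^2$ coins, each shared by up to $\Delta^2$ voters. For short critical sections, this is worse than the bound of [9] for an oblivious scheduler. It is open whether a strong adversary forces any gap.

We also leave open memory reclamation, and shared locks whose readers do not count toward contention. The latter would matter for search trees, where every operation reads the root. Finally, it would be interesting to know whether a deterministic algorithm can achieve $\mathrm{poly}(\kappa,L)\cdot(T+\log^*n)$ steps for nested locks.
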